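# Instance-Optimal Online Multiclass Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the optimal error of online multiclass multicalibration for every multiset of conditional outcome means, and we give one efficient algorithm that attains it. The benchmark is the best forecaster that is told the $T$ means in advance and meets them in a worst-case order, with worst-case contexts for a fixed family of $O(T)$ groups. Our algorithm knows nothing about the means, allows an adaptive adversary and any finite group family, and matches this benchmark on the realized means. The optimal error is an explicit tradeoff between covering numbers, multinomial noise and local Gelfand widths. As consequences, we obtain the minimax rate for every set of allowed means, and we show that the rate $n^{1/(s+2)}T^{(s+1)/(s+2)}$ for $s$-dimensional means survives random perturbations of constant $\ell_1$ size when the number $n$ of outcomes is large.

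## 1 Introduction

A forecaster sees a context and announces probabilities for $n$ outcomes, as a language model does for the next token. It is calibrated if each probability vector that it announces agrees with the outcome frequencies on the rounds where that vector was used (Dawid, 1982). It is multicalibrated if the same holds inside each of many groups of contexts (Hébert-Johnson et al., 2018). Over $T$ rounds, the worst-case cumulative $\ell_1$ error is about $T^{n/(n+1)}$, which is nearly linear even for moderate $n$.

Huang, Morgenstern, Roth and Zhang (2026b) showed that the geometry of the outcome distributions can overcome this barrier. If the conditional means lie in an unknown affine subspace of dimension $s$, their algorithm has error $\widetilde O(n^{1/(s+2)}T^{(s+1)/(s+2)})$. For each $s$, they construct an instance on which this is optimal.

Affine dimension describes an instance only coarsely. An arbitrarily small perturbation can raise it to $n-1$. The robust form of their guarantee pays $T\sqrt\rho$ when the farthest mean is at distance $\rho$ from the low-dimensional set, so one outlier can make it vacuous. One could propose finer parameters, each with its own algorithm and hard instance. We ask instead:

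> *How much error does a given collection of outcome distributions force, and can one algorithm achieve that error on all collections at once?*

We answer both questions up to polylogarithmic factors. For a multiset $M$ of means, let $\mathrm{OPT}(M)$ be the error of the best forecaster designed for $M$ alone, when an adversary chooses the order and the contexts. With high probability, our algorithm has error
$$
\widetilde O\bigl(1+\mathrm{OPT}(\{\mu_1,\ldots,\mu_T\})\bigr)
$$
on the realized conditional means $\mu_t$ (Corollary 1). Any bound on the expected error of any algorithm that holds for all families of $8T$ groups, and depends only on the multiset of means, is at least $\mathrm{OPT}$. Our algorithm therefore matches all such bounds at once, whether they are stated through affine dimension, approximate rank, sparsity or covering numbers.

We also compute the benchmark. Up to polylogarithmic factors and an additive constant, it equals
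$$
\mathsf R(M)=\min_N\,(r_N+\nu_N+\omega_N),
$$
where $N$ plays the role of the number of prediction values. The term $r_N$ is a rounding cost, and $\nu_N$ is the sampling noise in $N$ bins. The third term measures the bias that can remain in the bins after logarithmically many linear statistics have been matched in each. It vanishes when the affine dimension is below $\log_2T$, but in general it changes the exponent (Proposition 1).

The algorithm stores $O(\log T)$ weighted sums of past outcomes, each of which witnessed a failure of calibration. It predicts from a grid in the zonotope that they generate. When its error exceeds a budget, it extracts another witness far from this zonotope, which doubles the number of well-separated subset sums. Such doubling can occur only logarithmically often.

The main difficulty is the extraction. The error is spread over polynomially many bins, and their residuals may largely cancel in every combination. We show that this happens only when $\omega_N$ is large. The lower bound then turns a large $\omega_N$ into a hard arrangement of the same means.

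### 1.1 Related work

**Instance-adaptive calibration.** The closest work is Huang et al. (2026b). We use their model and three of their ideas: candidate predictions built from weighted outcome averages, pairwise comparisons within each group, and control of the resolution through the observed error. For binary outcomes, Huang et al. (2026a) and Liu, Luo and Ratliff (2026) obtain adaptive rates for nearly stationary and piecewise stationary means. The former paper also exploits relations between the means and the particular groups. Bounds of that kind are not functions of the means alone, and our result does not subsume them.

**Instance optimality.** The notion is due to Fagin, Lotem and Naor (2003). Our benchmark is the analogue of the order-oblivious version of Afshani, Barbay and Chan (2017). Valiant and Valiant (2016) prove a result of this type for learning discrete distributions.

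**Worst-case rates.** Collina et al. (2026a,b) establish the optimal worst-case rates for online and batch multicalibration of a scalar mean. Our lower bound borrows their Walsh groups and their moment argument for predictably selected noise. They design the means, whereas we must work with a multiset that is handed to us. For marginal calibration, Peng (2025), Fishelson et al. (2025) and Fishelson and Mohri (2026) reach any constant average error in a number of rounds polynomial in the dimension. Our polylogarithmic losses do not resolve that regime.

**Other online methods.** The prediction rule combines the stationary-distribution method (Foster and Vohra, 1998; Blum and Mansour, 2007) with the second-order update of Cesa-Bianchi, Mansour and Stoltz (2007). The schedule of resolutions is a variant of the universal restart schedule of Luby, Sinclair and Zuckerman (1993).

## 2 Problem and results

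### 2.1 Online multicalibration

Fix $T,n\ge2$ and a finite nonempty family $\mathcal G$ of groups $g:\mathcal X\to[0,1]$. Let $\Delta\subset\mathbb R^n$ be the probability simplex, with vertices $e_i$ and center $q_0$. We write $\|\cdot\|$ for the $\ell_1$ norm and $B$ for its unit ball. Inequalities and absolute values of vectors are coordinatewise. The symbol $\lesssim$ hides a universal constant.

On round $t$, the learner sees $x_t\in\mathcal X$, draws a prediction $p_t\in\Delta$, and observes $y_t\in\Delta$. Let $\mathcal F_t^-$ be the information available just before the draw. The adversary may be adaptive, but given $\mathcal F_t^-$ the outcome is independent of the learner's fresh randomness. The conditional mean is $\mu_t=\mathbb E[y_t\mid\mathcal F_t^-]$.

The multicalibration error and its swap version (Gopalan, Kim and Reingold, 2023) are
$$
\mathrm{MCerr}=\max_{g\in\mathcal G}\sum_v\Bigl\|\sum_{t:p_t=v}g(x_t)(y_t-v)\Bigr\|,\qquad
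\mathrm{SMCerr}=\sum_v\max_{g\in\mathcal G}\Bigl\|\sum_{t:p_t=v}g(x_t)(y_t-v)\Bigr\|.
$$
We prove upper bounds for the larger quantity $\mathrm{SMCerr}$ and lower bounds for the smaller one.

### 2.2 Adaptation to every multiset of means

We identify a multiset of $m$ points of $\Delta$ with the $n\times m$ matrix $M$ that has them as columns, so $Mw=\sum_tw_t\mu_t$. Throughout, $k=1+\lceil\log_2m\rceil$.

**Definition 1 (Tailored benchmark).** The *Walsh groups* on $\{\pm1\}^k$ are the functions $(1\pm\prod_{i\in A}x_i)/2$ for $A\subseteq[k]$. There are fewer than $8m$ of them. For these groups, define
$$
\mathrm{OPT}(M)=\inf_{\text{forecasters}}\ \max_{\sigma,\;x_1,\ldots,x_m}\ \mathbb E[\mathrm{MCerr}].
$$
Here $\sigma$ ranges over the permutations of $[m]$, and the outcomes are independent random vertices with $\mathbb E y_t=\mu_{\sigma(t)}$. The forecaster may be randomized, computationally unbounded and dependent on $M$.

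**Definition 2 (Instance rate).** Define three quantities.

1. *Rounding.* For a bounded set $A$, let $r_N(A)$ be the least radius at which $N$ balls cover $A$. Put $r_N=r_N(\mathcal Z)$, where
$$\mathcal Z=\Bigl\{Mw:\ w\in[-1,1]^m,\ \textstyle\sum_tw_t=0\Bigr\}.$$
2. *Noise.* Let $\psi(x)=\min\{x,\sqrt x\}$. For $u\in\mathbb R_{\ge0}^n$ and real $N>0$, put
$$\nu(u)=\min_{i_0}\sum_{i\ne i_0}\psi(u_i),\qquad \nu_N=N\,\nu(M\mathbf 1/N).$$
3. *Local width.* For $\alpha\in\mathbb R^m_{\ge0}$, put
$$\omega(\alpha)=\inf_F\ \max\{\|Mw\|:\ w\in F,\ |w|\le\alpha\},$$
where $F$ ranges over the subspaces of $\mathbb R^m$ of codimension at most $k$. This is a Gelfand width. Let $\omega_N$ be the supremum of $\sum_{a=1}^N\omega(\alpha^a)$ over $\alpha^1,\ldots,\alpha^N\ge0$ with $\sum_a\alpha^a\le\mathbf 1$.

The *instance rate* is $\mathsf R(M)=\min(r_N+\nu_N+\omega_N)$, with the minimum over integers $1\le N<2m$.

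For an interval $I\subseteq[T]$, let $M_I$ be the multiset $\{\mu_t:t\in I\}$. For $\delta\in(0,1)$, let $L=\log(enT|\mathcal G|/\delta)$. The notations $\widetilde O$ and $\widetilde\Theta$ hide universal powers of $L$, or of $\log(nm)$ in statements about $\mathrm{OPT}$.

**Theorem 1 (Upper bound on every instance).** *Algorithm 1 takes only $T,n,\mathcal G$ as input. Against every adaptive adversary, with probability at least $1-\delta$, every partition $\mathcal I$ of $[T]$ into intervals satisfies*
$$
\mathrm{SMCerr}\lesssim L^{11}\sum_{I\in\mathcal I}\bigl(1+\mathsf R(M_I)\bigr).
$$

**Theorem 2 (Lower bound on every instance).** *Every multiset $M$ satisfies*
$$
1+\mathrm{OPT}(M)\gtrsim \mathsf R(M)/k^5.
$$
*The bound holds even when the order is uniformly random and the forecaster knows the joint law of the contexts and outcomes.*

**Corollary 1 (Instance optimality).** *With probability at least $1-\delta$, Algorithm 1 satisfies*
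$$
\mathrm{SMCerr}\lesssim L^{16}\bigl(1+\mathrm{OPT}(M_{[T]})\bigr).
$$
*Moreover, $1+\mathrm{OPT}(M)=\widetilde\Theta(1+\mathsf R(M))$ for every $M$.*

The corollary follows by combining the theorems. For its last claim, use Theorem 1 with $\delta=1/m$ and the trivial error bound $2m$.

**Remark 1 (Scope).** The benchmark uses worst-case contexts for a fixed group family, and we do not claim optimality for each individual family. For a single constant group, even the worst-case exponent is smaller (Dagan et al., 2025). Our logarithmic factors are also much larger than the squared logarithm of Huang et al. (2026b).

### 2.3 Consequences

The following statements are proved in Appendix D.

**Corollary 2 (Perturbed low-dimensional means).** *Suppose that $\mu_t=v_t+\zeta_t$ with $v_t\in\Delta$. Each bound below holds with probability at least $1-2\delta$.*

*(i) If $[T]$ splits into $J$ intervals on each of which the $v_t$ have affine dimension at most $s$, then*
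$$\mathrm{SMCerr}=\widetilde O\Bigl((nJ)^{1/(s+2)}T^{(s+1)/(s+2)}+\sum_t\|\zeta_t\|\Bigr).$$

*(ii) Suppose that the $v_t$ have affine dimension at most $s$, the $\zeta_t$ are independent, and $\Pr(|\langle\theta,\zeta_t\rangle|\ge u)\le2e^{-u^2/\varrho^2}$ for all $\theta\in\{\pm1\}^n$ and $u>0$. Then*
$$\mathrm{SMCerr}=\widetilde O\bigl(n^{1/(s+2)}T^{(s+1)/(s+2)}+\varrho T\bigr).$$

For example, let $n$ be even and $v_t\ge q_0/2$. Let $\zeta_t$ move mass $1/(2n)$ in an independent, uniformly random direction within each of $n/2$ disjoint pairs of outcomes. Then $\|\zeta_t\|=1/2$, so charging for the size of the perturbations gives nothing. However, $\varrho=n^{-1/2}$, and the perturbations do not affect the rate once $n\ge T^{2/(s+4)}$.

**Corollary 3 (Every set of allowed means).** *Let $\mathcal K\subseteq\Delta$ be nonempty and compact, with convex hull $K$. Let $V_T$ be the minimax expected error for the Walsh groups when all means must lie in $\mathcal K$. Then*
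$$
1+V_T=\widetilde\Theta\Bigl(1+\min_{1\le N<2T}\Bigl\{T\,r_N(K-K)+\max_{\mu\in K}N\nu(T\mu/N)\Bigr\}\Bigr),
$$
*and Algorithm 1 attains this rate without knowing $\mathcal K$.*

Only the convex hull matters here. For fixed $n$, the one-parameter softmax family $\mu_i\propto e^{\lambda i}$, $\lambda\in[0,1]$, has a full-dimensional hull. It therefore has the same exponent as the whole simplex.

For an individual multiset, rounding and noise do not determine the error.

**Proposition 1 (The width term is necessary).** *There are arbitrarily large multisets with $\min_N(r_N+\nu_N)=O(m^{5/6})$ and $\mathrm{OPT}(M)=\widetilde\Theta(m^{8/9})$.*

## 3 The algorithm

Let $d=2\lceil\log_2T\rceil+3$, so that $5\le d\lesssim L$. The algorithm runs a sequence of *trials*. A trial has a resolution $\epsilon\in[1,T]$ and consists of $d$ *phases*. Each phase uses a fixed set of candidate predictions and ends by producing a nonzero *witness* in $\mathbb R^n_{\ge0}$.

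### 3.1 Building candidate predictions

Write $Z(v_1,\ldots,v_j)=\{\sum_ic_iv_i:|c_i|\le1\}$ for a zonotope. It equals $\{0\}$ when $j=0$. Both the algorithm and the lower bound use the following construction.

**Lemma 1 (Sketch and grid).** *Let $Z=Z(v_1,\ldots,v_j)\subset\mathbb R^n$, $D\ge\max\{j,1\}$ and $\epsilon>0$. One can compute a linear map $\Phi$ and at most $j$ triples $(s_i,\theta_i,K_i)\in\mathbb R^n\times[-1,1]^n\times\mathbb Z_{\ge0}$ with the following properties.*

*(a) $\|\Phi x\|_2\le\|x\|$ for all $x$, and $\|v\|\le2D\|\Phi v\|_2$ for all $v\in\operatorname{span}Z$.*

*(b) $\langle\theta_i,s_l\rangle=\epsilon\mathbf 1\{i=l\}$ and $K_is_i\in\sqrt D\,Z$.*

*(c) The grid $\Lambda=\{\sum_ic_is_i:c_i\in\mathbb Z,\ |c_i|\le K_i\}$ lies in $DZ$. Its points are at least $\epsilon$ apart, and every point of $Z$ is within $2D^{3/2}\epsilon$ of it.*

Suppose that the current trial has produced witnesses $u_1,\ldots,u_j$. Let $u_\star$ be one of largest norm and put $o=u_\star/\|u_\star\|$, or put $o=q_0$ if $j=0$. Apply Lemma 1 with $D=d$ to the centered vectors $v_i=u_i-\|u_i\|o$. If the grid has more than $T$ points, *discard* it and use $\Lambda=\{0\}$.

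The *anchors* of the next phase are
$$
P=\{o+2^{-l}z:\ z\in\Lambda,\ 0\le l<d\}\cap(o+4B).
$$
An anchor $a$ may lie outside the simplex. When the algorithm selects $a$, it predicts a fixed $\ell_1$-nearest point of $\Delta$ to $a$.

### 3.2 Prediction rule

For distinct $a,b\in P$, define
$$
f_{ab}(y)=\frac{\|\Phi(y-a)\|_2^2-\|\Phi(y-b)\|_2^2}{2\|\Phi(b-a)\|_2}
=\Bigl\langle\Phi\Bigl(y-\frac{a+b}2\Bigr),\frac{\Phi(b-a)}{\|\Phi(b-a)\|_2}\Bigr\rangle .
$$
This function is affine, $1$-Lipschitz in $\ell_1$, and bounded by $6$ in absolute value on $\Delta$.

For each group $g$, distinct anchors $a,b$ and rate $\eta\in\{2^{-4},\ldots,2^{-3-d}\}$, keep a weight $Q^{g,a,b,\eta}$. It equals one at the start of the phase. On round $t$, set
$$
R_{ab}=\frac{\sum_{g,\eta}\eta\,g(x_t)\,Q^{g,a,b,\eta}}{\|\Phi(b-a)\|_2}.
$$
Choose a stationary distribution $\pi_t$ for these transition rates, so that $\pi_{t,a}\sum_{b\ne a}R_{ab}=\sum_{b\ne a}\pi_{t,b}R_{ba}$ for all $a$. Draw the anchor $a_t\sim\pi_t$. After observing $y_t$, multiply each weight $Q^{g,a_t,b,\eta}$ by $1+\eta\,g(x_t)f_{a_tb}(y_t)$.

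Let $\alpha_t^{g,a}=g(x_t)\mathbf 1\{a_t=a\}$ on the rounds of the phase so far, and let it be zero elsewhere. Define
$$
W_{g,a}=\sum_t\alpha_t^{g,a},\qquad Y_{g,a}=\sum_t\alpha^{g,a}_ty_t,\qquad U_{g,a}=\sum_t\alpha^{g,a}_t\mu_t .
$$
The vector $U_{g,a}$ is used only in the analysis. The phase ends as soon as
$$
\mathrm{Err}:=\sum_{a\in P}\max_g\|Y_{g,a}-W_{g,a}a\|>100d^5\epsilon .\tag{1}
$$

### 3.3 Extracting a witness

Let $\|\cdot\|_*$ be the norm whose unit ball is $Z(u_1,\ldots,u_j)+\epsilon B$. At the end of the phase, fix for each anchor $a$ a group attaining the maximum in (1). Write $\alpha^a,W_a,Y_a,U_a$ for the corresponding quantities.

Choose $\vartheta_a$ in the dual unit ball of $\|\cdot\|_*$ with $\langle\vartheta_a,Y_a\rangle=\|Y_a\|_*$. The new witness is the vector of largest $\|\cdot\|_*$-norm among
$$
\sum_{b:\langle\vartheta_a,Y_b\rangle>0}Y_b\quad\text{and}\quad\sum_{b:\langle\vartheta_a,Y_b\rangle<0}Y_b,\qquad a\in P.\tag{2}
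$$
It is a sum of the outcomes of this phase, with weights in $[0,1]$.

> **Algorithm 1.** For trials $i=1,2,\ldots$, until $T$ rounds have been played:
>
> 1. Let $\epsilon$ be the largest power of two dividing $i$, and empty the list of witnesses.
> 2. Repeat the following $d$ times. Build the anchors, run the prediction rule until (1) holds, and append the witness selected from (2).

There are at most $dT$ anchors. Each round uses polynomially many exact arithmetic operations, polynomial-size linear programs and singular value decompositions, measured in $T,n,|\mathcal G|$.

## 4 Bounding the calibration error

We show that a trial cannot finish inside an interval whose instance rate is sufficiently small compared with $\epsilon$. The four lemmas of this section are proved in Appendix B.

### 4.1 Each bin competes with its best anchor

**Lemma 2 (Noise and comparison).** *There are a universal constant $C$ and an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds. After every round of every phase, for every $g$ and $a$, the triple $(W,Y,U)=(W_{g,a},Y_{g,a},U_{g,a})$ satisfies*
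$$
\|Y-U\|\le CL\,(1+\nu(U)),\qquad
\|Y-Wa\|\le5d\min_{b\in P}\|Y-Wb\|+CL^3(1+\nu(U)).
$$

The anchors contain copies of the grid at many scales. This lets them serve both heavy bins near $o$ and light bins far from it.

**Lemma 3 (Approximation by anchors).** *Suppose that the grid was not discarded. Then every $Y\in\mathbb R^n_{\ge0}$, with $W=\|Y\|$, satisfies*
$$\min_{b\in P}\|Y-Wb\|\le6d^{3/2}\epsilon\,\|Y\|_*.$$

### 4.2 Many bins yield one witness

It remains to control $\sum_a\|Y_a\|_*$. If every vector in (2) is short, then a random set of $k+1$ bins is almost biorthogonal to its norming functionals. Such a set has large width, and averaging over these sets bounds $\omega_{|P|}$ from below.

**Lemma 4 (Witness or width).** *Suppose that a phase starts and ends in an interval $I$ and produces the witness $u$. With $\omega$ computed for $M_I$,*
$$
\sum_a\|Y_a\|_*\le\frac d\epsilon\Bigl(\omega_{|P|}+\sum_a\|Y_a-U_a\|\Bigr)+2d^2\|u\|_* .
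$$

### 4.3 Covering numbers limit the witnesses

When $\epsilon$ dominates the instance rate, Lemmas 2–4 force each witness to lie far from the zonotope of its predecessors. The covering term $r_N$ then bounds both the size of the grid and the number of witnesses.

**Lemma 5 (A coarse trial does not finish).** *There is a universal constant $C_0\ge1$ such that the following holds on $\mathcal E$ for every interval $I$. No trial with $\epsilon\ge C_0L^4(1+2\mathsf R(M_I))$ both starts in $I$ and completes its $d$ phases in $I$.*

## 5 Choosing the resolution

The schedule gives every dyadic resolution about the same total budget. It therefore suffices to count trials.

*Proof of Theorem 1.* Work on $\mathcal E$. One round changes $\mathrm{Err}$ by at most $6$. Replacing an anchor by its nearest point in $\Delta$ at most doubles its distance to any point of $\Delta$. Merging anchors with the same prediction, or merging phases, can only decrease the total swap error. A trial at resolution $\epsilon$ thus contributes at most $2d(100d^5\epsilon+6)\le212d^6\epsilon$, whether or not it finishes.

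For $I\in\mathcal I$, let $\epsilon_I$ be the least power of two that meets the condition of Lemma 5. Among any $\epsilon_I$ consecutive trials, one has resolution at least $\epsilon_I$. If that trial starts in $I$, no later trial does. Hence at most $\epsilon_I$ trials start in $I$.

The total number of trials is therefore $A\le\min\{T,\sum_I\epsilon_I\}$. At most $A/2^l$ of them have resolution $2^l$, so their resolutions sum to at most $A(1+\log_2A)\le dA$. It follows that
$$
\mathrm{SMCerr}\le212d^7\sum_{I}\epsilon_I\lesssim L^{11}\sum_I\bigl(1+\mathsf R(M_I)\bigr).\qquad\square
$$

## 6 Matching lower bound

The adversary cannot change the means, but it can mix them by assigning contexts at random. We arrange the mixtures at the leaves of a tree, in the spirit of the separating trees of Mendelson and Vershynin (2003).

**Definition 3 (Separating tree).** A *separating tree* for $M$ of depth $h$ and margin $\gamma$ consists of vectors $\beta^\ell\in\mathbb R_{\ge0}^m$, indexed by $\ell\in\{\pm1\}^h$, that have equal coordinate sums and satisfy $\sum_\ell\beta^\ell\le\mathbf 1$. Each proper prefix $u$ must have a vector $\theta_u\in[-1,1]^n$ and a threshold $\tau_u$ such that
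$$
\ell_i\bigl(\langle\theta_{\ell_{<i}},2^hM\beta^\ell\rangle-\tau_{\ell_{<i}}\bigr)\ge\gamma\qquad\text{for all }\ell\text{ and all }i\le h.
$$
A tree of depth zero has infinite margin.

**Separated mixtures force bias or noise.** The tests in the tree route every prediction to a leaf. The Walsh groups detect predictions routed to the wrong leaf. Correctly routed predictions keep the noise of different leaves in different bins, where it cannot cancel.

**Lemma 6.** *If $M$ has a separating tree of depth $h\le k-1$ and margin $\gamma$, then $1+\mathrm{OPT}(M)\gtrsim\min\{\gamma/k,\ \nu_{2^h}\}$.*

**Covering numbers supply addresses.** A large covering radius yields directions along which the mixtures can be separated.

**Lemma 7.** *Let $A\subset\mathbb R^n$ be compact, convex and symmetric about the origin, and let $h\ge1$. There are $z_1,\ldots,z_h\in A$ and $\theta_1,\ldots,\theta_h\in[-1,1]^n$ such that*
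$$
\langle\theta_i,z_i\rangle-\sum_{l>i}|\langle\theta_i,z_l\rangle|\ge\frac{r_{2^{h-1}}(A)}{8h^3}\qquad(i\le h).
$$

**Local width extends the tree.** We place a part of large width at each address and continue the tree inside that part. The directions used for the continuation are invisible to the address tests. Put $\rho_0=\infty$ and $\rho_h=r_{2^{h-1}}$ for $h\ge1$.

**Lemma 8.** *Let $0\le h\le k-1$ and $N=2^h$. Then $M$ has a separating tree of depth $h$ and margin $\rho_h/(8k^4)$. It also has one of depth $k-1$ and margin $\min\{\rho_h/(64k^4),\ \omega_N/(48k^2)\}$.*

**Balancing the bounds.** The first tree forces error about $\min\{\rho_h,\nu_N\}$, and the second forces about $\min\{\rho_h,\omega_N\}$. We choose $h$ where the rounding term crosses the other two terms. Appendix C proves the three lemmas and Theorem 2.

## A Elementary properties and the grid

For $u\in\mathbb R_{\ge0}^n$, let $S(u)=\|u\|-\max_iu_i$. Write $S=S(M\mathbf 1)\le m$.

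**Lemma 9.**

*(a) The function $\nu$ is concave and nondecreasing, and $\sqrt{S(u)}\le1+\nu(u)$. If $\alpha^a\ge0$ and $\sum_{a\le N}\alpha^a\le\mathbf 1$, then $\sum_a\nu(M\alpha^a)\le\nu_N$.*

*(b) Both $\nu_N$ and $\omega_N$ are nondecreasing in $N$. For integers $q\ge1$, we have $\nu_{qN}\le q\nu_N$ and $\omega_{qN}\le q\omega_N$. Also $\nu_N\le\sqrt{nNm}$, and $\nu_N=S$ for $N\ge m$.*

*(c) For all $N$, we have $r_N\le2S$ and $\omega_N\le2S$.*

*(d) Let $E=1+2\mathsf R(M)$. Some integer $1\le N\le\min\{m,E\}$ satisfies $r_N,\nu_N,\omega_N\le E$.*

*Proof.* (a) The function $\nu$ is a minimum of concave nondecreasing functions. Subadditivity of $\psi$ gives $\nu(u)\ge\psi(S(u))\ge\sqrt{S(u)}-1$. The last claim follows from Jensen's inequality and monotonicity.

(b) Let $U=M\mathbf 1$, and let $i_0$ index a largest coordinate. The claims about $\nu_N$ follow from
$$\nu_N=\sum_{i\ne i_0}\min\{U_i,\sqrt{NU_i}\}.\tag{3}$$
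For $\omega_N$, monotonicity follows by adding zero parts, and the other claim by dividing $qN$ parts into $q$ batches.

(c) If $\sum_tw_t=0$, then $\|Mw\|\le\sum_t|w_t|\,\|\mu_t-e_{i_0}\|$. Also $\sum_t\|\mu_t-e_{i_0}\|=2S$. This proves both bounds, since the zero-sum subspace has codimension $1\le k$.

(d) Let $N$ attain $\mathsf R(M)$. If $N\le\nu_N$, then $N\le\min\{S,\mathsf R(M)\}$ and we are done. Otherwise (3) shows that $U_i<N$ for all $i\ne i_0$, so $\nu_N=S$. Then $r_1\le2S\le2\mathsf R(M)$, and $N=1$ works. $\square$

*Proof of Lemma 1.* Let $V=\operatorname{span}Z$. A compact set spanning a $q$-dimensional space contains a basis in which all of its points have coordinates in $[-2,2]$. Such a basis can be found with a number of linear optimizations over the set that is polynomial in $q$ (Awerbuch and Kleinberg, 2008).

Apply this to $V\cap B$. By the Hahn–Banach theorem, the coordinate functionals extend to vectors $\phi_i\in[-2,2]^n$, which can be found by linear programming. Put $\Phi x=(\langle\phi_i,x\rangle)_i/(2\sqrt D)$. Then $\|\Phi x\|_2\le\|x\|$. For $v\in V$, we have $\|v\|\le\sum_i|\langle\phi_i,v\rangle|\le2D\|\Phi v\|_2$. This proves (a).

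Let $A$ have columns $v_1,\ldots,v_j$. Let $\sigma_i$ be the positive singular values of $\Phi A$, with right singular vectors $\xi_i$ and left singular vectors $\xi_i'$. Set
$$
s_i=\epsilon A\xi_i/\sigma_i,\qquad\theta_i=\Phi^{\mathsf T}\xi'_i,\qquad K_i=\lfloor\sqrt D\,\sigma_i/\epsilon\rfloor .
$$
Then $\theta_i\in[-1,1]^n$ by (a), and $\Phi s_i=\epsilon\xi_i'$. The vector $K_is_i$ has the form $Ac$ with $\|c\|_2\le\sqrt D$, and each grid point has this form with $\|c\|_2\le D$. This proves (b), the inclusion in (c), and the separation.

Finally, let $z=Ac$ with $c\in[-1,1]^j$. Round $\sigma_i\langle c,\xi_i\rangle/\epsilon$ toward zero to an integer $c'_i$. Then $|c_i'|\le K_i$ and $\|\Phi(z-\sum_ic'_is_i)\|_2\le\sqrt D\,\epsilon$. Now apply (a). $\square$

## B Analysis at a fixed resolution

### B.1 Proof of Lemma 2

Condition on a history after which a phase starts. Its at most $dT$ anchors are then fixed. We prove the claims for this phase with failure probability $\delta/T$, and take a union bound over starting times.

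**Step 1. Bound the outcome noise.** Consider a martingale with increments bounded by one. Freedman's inequality (1975) states that, except with probability $2e^{-x}$, its absolute value stays below $\sqrt{2vx}+2x/3$ as long as its predictable variance is at most $v$.

Let $\zeta_t\in[0,1]$ have conditional means $\bar\zeta_t$. The predictable variance is at most $\sum\bar\zeta_t$. A union bound over dyadic $v\le2T$ gives, at all times,
$$
\Bigl|\sum(\zeta_t-\bar\zeta_t)\Bigr|\lesssim L\Bigl(1+\sqrt{\textstyle\sum\bar\zeta_t}\Bigr),\tag{4}
$$
except with probability $\delta/(2dT^2|\mathcal G|(n+1))$.

Fix $g,a$ and write $\alpha_t=\alpha_t^{g,a}$. We condition on $\mathcal F_t^-$ and $a_t$, which leaves the mean of $y_t$ equal to $\mu_t$. Let $U(t)$ be the value of $U$ after round $t$. It is determined before $y_t$ is drawn. Apply (4) to $\alpha_ty_{t,i}$ for each $i$, and to $\alpha_t\sum_iy_{t,i}\mathbf 1\{U_i(t)\le1\}$.

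If $U_i>1$, the first application gives $|Y_i-U_i|\lesssim L\psi(U_i)$. In the second, the conditional means sum to at most $\sum_i\min\{U_i,1\}\le1+\nu(U)$, and the realized sum is at least $\sum_{i:U_i\le1}Y_i$. Hence $\sum_{i:U_i\le1}|Y_i-U_i|\lesssim L(1+\nu(U))$.

The coordinates of $Y-U$ sum to zero, so the contribution of a largest coordinate of $U$ is at most that of all the others. This proves the first inequality.

**Step 2. Bound the comparisons.** For every $y$, stationarity gives
$$
\sum_a\pi_{t,a}\sum_{b\ne a}R_{ab}\bigl(\|\Phi(y-a)\|_2^2-\|\Phi(y-b)\|_2^2\bigr)=0 .
$$
Since $a_t$ and $y_t$ are conditionally independent, the sum of all the weights $Q$ is a nonnegative martingale. By the maximal inequality, it stays below $2Td|\mathcal G||P|^2/\delta$, except with probability $\delta/(2T)$.

Fix $b\ne a$, and put $X_t=\alpha_tf_{ab}(y_t)$ and $\xi=\sum X_t$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every rate $\eta$ satisfies
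$$
\eta\xi-\eta^2\sum X_t^2\lesssim L.\tag{5}
$$

Suppose that $\xi\ge0$, and let $i$ index a largest coordinate of $Y$. Then $\sum\alpha_t\|y_t-e_i\|=2S(Y)$. Because $f_{ab}$ is $1$-Lipschitz, the negative parts of the $X_t$ sum to at most $2S(Y)$ if $f_{ab}(e_i)\ge0$. Otherwise their positive parts do. In both cases $\sum|X_t|\le\xi+4S(Y)$, so $\sum X_t^2\le6\xi+24S(Y)$.

Since $6\eta\le3/8$, inequality (5) gives $\xi\lesssim\eta S(Y)+L/\eta$. Choose $\eta$ within a constant factor of $(1+S(Y))^{-1/2}$. Using $S(Y)\le S(U)+\|Y-U\|$, Step 1 and Lemma 9(a), we obtain
$$\xi\lesssim L\sqrt{1+S(Y)}\lesssim L^2(1+\nu(U)).$$
This bound is trivial when $\xi<0$.

**Step 3. Compare the anchors.** The second expression for $f_{ab}$ and Lemma 1(a) give
$$
\xi\ge\frac W2\|\Phi(b-a)\|_2-\|Y-Wb\|\ge\frac{W\|a-b\|}{4d}-\|Y-Wb\| .
$$
By the triangle inequality, $\|Y-Wa\|\le(4d+1)\|Y-Wb\|+4d\xi$. Step 2 completes the proof. $\square$

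### B.2 Proof of Lemma 3

Assume $Y\ne0$ and put $s=\|Y\|_*$. The witnesses come from disjoint phases, so $\sum_i\|u_i\|\le T$. The unit ball of $\|\cdot\|_*$ therefore lies between $B$ and $2TB$, and $s/W\in[1/(2T),1]$. Choose $0\le l<d$ with $s/W\le2^{-l}<2s/W$.

The linear map $x\mapsto x-\langle\mathbf 1,x\rangle o$ has norm at most $2$ and sends $u_i$ to $v_i$. Applying it to $Y\in s(Z(u_1,\ldots,u_j)+\epsilon B)$ gives
$$Y-Wo\in sZ(v_1,\ldots,v_j)+2s\epsilon B\subseteq W2^{-l}Z(v_1,\ldots,v_j)+2s\epsilon B.$$
By Lemma 1(c), some $z\in\Lambda$ gives a point $b=o+2^{-l}z$ with
$$\|Y-Wb\|\le2d^{3/2}\epsilon\,W2^{-l}+2s\epsilon\le6d^{3/2}\epsilon s.$$
If $b\notin o+4B$, then $\|Y/W-b\|>2\ge\|Y/W-o\|$, and we use $o\in P$ instead. $\square$

### B.3 Proof of Lemma 4

Let $M=M_I$, so that $U_a=M\alpha^a$, $\sum_a\alpha^a\le\mathbf 1$ and $k+1\le d$. Ignore anchors with $Y_a=0$. Put $s_a=\|Y_a\|_*$, $H=\sum_as_a$ and $\kappa=\sum_a\|Y_a-U_a\|$. By (2),
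$$\sum_b|\langle\vartheta_a,Y_b\rangle|\le2\|u\|_*\qquad\text{for every }a.\tag{6}$$

**Step 1. Bound the width of a tuple.** For a tuple $\tau=(a_0,\ldots,a_k)$ of anchors, let $\alpha^\tau=\sum_i\alpha^{a_i}/s_{a_i}$. Given a subspace $F$ of codimension at most $k$, there is $c\in\mathbb R^{k+1}$ with $\max_i|c_i|=1$ such that $w=\sum_ic_i\alpha^{a_i}/s_{a_i}$ lies in $F$. Moreover, $|w|\le\alpha^\tau$.

Test $\sum_lc_lY_{a_l}/s_{a_l}$ against $\vartheta_{a_i}$, where $|c_i|=1$. Use $\|\cdot\|\ge\epsilon\|\cdot\|_*$, and then replace each $Y_{a_l}$ by $U_{a_l}$. This yields
$$
\omega(\alpha^\tau)\ge\epsilon\Bigl(1-\sum_{i\ne l}\frac{|\langle\vartheta_{a_i},Y_{a_l}\rangle|}{s_{a_l}}\Bigr)-\sum_i\frac{\|Y_{a_i}-U_{a_i}\|}{s_{a_i}},
$$
where the first sum is over all ordered pairs of distinct positions. Draw the entries of $\tau$ independently with probabilities $s_a/H$. By (6),
$$
\frac H{k+1}\,\mathbb E\,\omega(\alpha^\tau)\ge\frac{\epsilon H}{k+1}-2k\epsilon\|u\|_*-\kappa.\tag{7}
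$$

**Step 2. Keep at most $|P|$ tuples.** Consider maximizing $\sum_\tau\lambda_\tau\omega(\alpha^\tau)$ over $\lambda\ge0$, subject to
$$\sum_\tau\lambda_\tau\,\#\{i:a_i=a\}=s_a\qquad\text{for every }a.$$
The point $\lambda_\tau=H\Pr(\tau)/(k+1)$ is feasible, and its value is the left side of (7). The feasible set is a polytope with at most $|P|$ equality constraints, so an optimal vertex has at most $|P|$ nonzero entries.

Its parts $\lambda_\tau\alpha^\tau$ sum to $\sum_a\alpha^a\le\mathbf 1$, and $\omega$ is positively homogeneous. Thus $\omega_{|P|}$ is at least the left side of (7). Rearranging proves the lemma. $\square$

### B.4 Proof of Lemma 5

Let $M=M_I$, and take $E,N$ from Lemma 9(d). Suppose that the trial completes in $I$.

Consider any phase of the trial with $|P|\le dN$. Lemma 9 gives $\sum_a(1+\nu(U_a))\le dN+\nu_{dN}\le2dE$. By Lemma 2, its total noise $\sum_a\|Y_a-U_a\|$ is at most $\kappa:=2CdLE$. For sufficiently large $C_0$,
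$$
\epsilon>2d^2(E+2\kappa)\qquad\text{and}\qquad\epsilon\ge2CdL^3E.\tag{8}
$$

**Step 1. Every grid has at most $N$ points.** We use induction over the phases. The first grid is $\{0\}$. If the claim holds for the earlier phases, then each earlier witness satisfies
$$u_i=\sum_t\beta^i_ty_t,\qquad\|u_i-M\beta^i\|\le\kappa,$$
where the vectors $\beta^i\in[0,1]^I$ have disjoint supports.

A point of the new grid is $\sum_ic_iv_i$ with $|c_i|\le d$. Substituting $v_i=u_i-(\|u_i\|/\|u_\star\|)u_\star$ rewrites it as $\sum_ic_i'u_i$, with $\max_i|c'_i|\le d^2$ and $\sum_i|c_i'|\le2d^2$. Its coordinates sum to zero, so those of $\sum_ic_i'\beta^i$ do as well. The point is therefore within $2d^2\kappa$ of $d^2\mathcal Z$.

Hence $N$ balls of radius $d^2(E+2\kappa)<\epsilon/2$ cover the grid. Its points are at least $\epsilon$ apart, so it has at most $N\le T$ points. In particular, it is not discarded, and $|P|\le dN$.

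**Step 2. Every witness is far from the earlier zonotope.** By (8), $\omega_{|P|}+\kappa\le dE+\kappa\le\epsilon$. At the end of a phase with witness $u$, Lemmas 2–4 give
$$
100d^5\epsilon<\mathrm{Err}\le30d^{5/2}\epsilon\,\bigl(d+2d^2\|u\|_*\bigr)+\epsilon .
$$
If $\|u\|_*\le2$, the right side is at most $151d^{9/2}\epsilon$, which is impossible for $d\ge5$. Thus $\|u\|_*>2$, and $u$ is more than $2\epsilon$ away from the zonotope of the earlier witnesses.

**Step 3. Count subset sums.** The $2^d$ subset sums of the witnesses are pairwise more than $2\epsilon$ apart. To see this, apply Step 2 to the last index at which two subsets differ.

Each subset sum is within $d\kappa$ of $M\beta$ for some $\beta\in[0,1]^I$. If $\bar\beta$ is the average entry of $\beta$, then $M\beta\in\mathcal Z+\bar\beta M\mathbf 1$. The segment $[0,1]M\mathbf 1$ has length at most $T$. All subset sums are therefore covered by $NT\le T^2$ balls of radius $E+1+d\kappa\le\epsilon$. This contradicts $2^d>T^2$. $\square$

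## C Lower bound on every instance

### C.1 Proof of Lemma 6

We may assume $m\ge24000$, since $\nu_N\le m$. Put $m'=\lfloor m/24000\rfloor$, $\lambda=m'/m$ and $\bar\mu=M\mathbf 1/m$. Then $1/48000\le\lambda\le1/24000$.

**Step 1. Normalize and truncate the tree.** Replace $\beta^\ell$ by
$$\tfrac12\beta^\ell+2^{-h}\Bigl(\mathbf 1-\tfrac12\sum_{\ell'}\beta^{\ell'}\Bigr).$$
After adjusting the thresholds, the margin is $\gamma/2$. The new vectors sum to $\mathbf 1$ and are at least $2^{-h-1}\mathbf 1$. Summing over descendants truncates the tree to any smaller depth. This preserves the margin and both properties, with the new depth in place of $h$.

Truncate to the largest $j\in\{0,\ldots,h\}$ with $2^j\le m'$ and $\nu_{2^j/\lambda}\le\gamma/k$. Take $j=0$ if there is no such value. Define
$$
b=m'/2^j\ge1,\qquad z_\ell=2^jM\beta^\ell/m\in\Delta,\qquad\Sigma=2^j\nu(b\bar\mu)=\lambda\nu_{2^j/\lambda}.
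$$
The $z_\ell$ average to $\bar\mu$ and satisfy $z_\ell\ge\bar\mu/2$. We have
$$
\Sigma\ge\tfrac\lambda2\min\{\gamma/k,\nu_{2^h}\},\qquad\text{and}\qquad\Sigma\le\lambda\gamma/k\ \text{ if }j\ge1.\tag{9}
$$
Indeed, at least one of $j=h$, $2^{j+1}/\lambda>m$ and $\nu_{2^{j+1}/\lambda}>\gamma/k$ holds. In each case Lemma 9(b) gives the first inequality.

The adversary chooses $\sigma$ uniformly. On each round $t\le m'$, it draws an address $\ell_t\in\{\pm1\}^j$ with probabilities $\beta^\ell_{\sigma(t)}$, independently given $\sigma$. The context is this address padded with $+1$'s. On later rounds the context is $(-1,\ldots,-1)$. Since $j\le k-1$, the last coordinate of the context indicates whether $t\le m'$. A lower bound for this random adversary is also a lower bound for $\mathrm{OPT}(M)$.

**Step 2. Correct for sampling without replacement.** Fix a forecaster. Let $\mathcal H_t$ contain its random seed, the current context, and all variables of earlier rounds, including $\sigma(1),\ldots,\sigma(t-1)$. Then $p_t$ is $\mathcal H_t$-measurable.

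For $t\le m'$, let $\tilde z_t=\mathbb E[y_t\mid\mathcal H_t]$. Using fresh randomness and a maximal coupling, construct a vertex $y_t'$ with
$$\mathbb E[y'_t\mid\mathcal H_t]=z_{\ell_t},\qquad\mathbb E[\|y_t-y_t'\|\mid\mathcal H_t]=\|\tilde z_t-z_{\ell_t}\|.$$
Put $y_t'=y_t$ for $t>m'$. Let $\mathrm{MCerr}'$ be the error of the same predictions against the outcomes $y'_t$, and let $e'=\mathbb E\,\mathrm{MCerr}'$.

The vector $\tilde z_t$ is the $\beta^{\ell_t}$-weighted average of the unused means. Since $\sum_{q\le m}\beta^\ell_q(\mu_q-z_\ell)=0$,
$$
\mathbb E\|\tilde z_t-z_{\ell_t}\|=\frac1{m-t+1}\sum_\ell\mathbb E\Bigl\|\sum_{t'<t}\beta^\ell_{\sigma(t')}(\mu_{\sigma(t')}-z_\ell)\Bigr\| .
$$
Coordinate $i$ of the inner sum consists of fewer than $m'$ draws without replacement from a centered population in $[-1,1]$. The mean absolute value of that population is at most $2^{1-j}z_{\ell,i}$. Both the first absolute moment and the variance of the sum are therefore at most $2bz_{\ell,i}$. Its expected absolute value is thus at most $2\psi(bz_{\ell,i})$.

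The coordinates sum to zero, so the expected norm is at most $4\nu(bz_\ell)$. By concavity, these bounds sum over $\ell$ to at most $4\Sigma$. Summing over $t\le m'\le m/2$ gives
$$
\mathbb E\,\mathrm{MCerr}\ge e'-\mathbb E\sum_t\|y_t-y_t'\|\ge e'-8\lambda\Sigma.\tag{10}
$$

**Step 3. Charge incorrectly routed predictions.** Suppose that each prediction value $v$ is assigned a subcube $Q_v\subseteq\{\pm1\}^k$, and that all these subcubes fix the same set $J$ of coordinates. The indicator of $Q_v$ is $2^{-|J|}\sum_{A\subseteq J}\pm\prod_{i\in A}x_i$, where only the signs depend on $v$. Each product is a difference of two Walsh groups. Hence
$$
\sum_v\Bigl\|\sum_{t:p_t=v}\mathbf 1\{x_t\in Q_v\}(y_t'-v)\Bigr\|\le2\,\mathrm{MCerr}'.\tag{11}
$$

Route $v$ to the leaf $\hat\ell(v)$ defined recursively by
$$\hat\ell_i=\operatorname{sign}\bigl(m\langle\theta_{\hat\ell_{<i}},v\rangle-\tau_{\hat\ell_{<i}}\bigr),$$
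with $\operatorname{sign}0=1$. Call a round $t\le m'$ *correct* if $\hat\ell(p_t)=\ell_t$, and *incorrect* otherwise.

Fix $i\le j$. The condition that $t\le m'$ and that $\ell_t$ first differs from $\hat\ell(p_t)$ at position $i$ is a subcube condition of the kind used in (11). On such a round, the margin gives
$$\bigl\langle-\hat\ell_i\theta_{\hat\ell_{<i}},\,z_{\ell_t}-p_t\bigr\rangle\ge\frac{\gamma}{2m}.$$
The test vector lies in $[-1,1]^n$ and depends only on $p_t$. Pair it with the residuals in (11) and take expectations round by round. This shows that $\gamma/(2m)$ times the expected number of such rounds is at most $2e'$.

Suppose that the expected number of incorrect rounds exceeds $m'/8$. Then $j\ge1$. Summing over $i$ and using (9) gives $e'\ge\lambda\gamma/(32k)\ge\Sigma/32$.

**Step 4. Correct predictions accumulate noise.** Suppose instead that the expected number of incorrect rounds is at most $m'/8$.

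Apply (11) to the correct rounds. Pairing with $\operatorname{sign}(z_{\hat\ell(v)}-v)$ gives $\mathbb E\sum_{t\text{ correct}}\|z_{\ell_t}-p_t\|\le2e'$. Each prediction value is correct for only one address. A second use of (11) therefore gives
$$
\sum_\ell\mathbb E\Bigl\|\sum_{t\text{ correct},\ \ell_t=\ell}(y'_t-z_\ell)\Bigr\|\le4e'.\tag{12}
$$

Let $N_\ell$ count the rounds with address $\ell$, and put $\bar b=\lceil b\rceil\le2b$. We have $\mathbb EN_\ell=b$ and $\mathbb EN_\ell(N_\ell-1)\le b^2$. Since $\min\{x,\bar b\}\ge x-x^2/(4\bar b)$, it follows that $\mathbb E\min\{N_\ell,\bar b\}\ge b/2$. At least half of the addresses have at most $b/4$ incorrect rounds in expectation.

Fix one of these addresses. Keep its first $\bar b$ correct rounds, or all of them if there are fewer. The expected number kept is at least $b/4\ge\bar b/8$. The selection is predictable, so by optional stopping the truncation can only decrease the expected norm in (12).

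Let $X$ be coordinate $i$ of the truncated sum, and let $v=\bar bz_{\ell,i}(1-z_{\ell,i})$. Then $\mathbb EX^2\ge v/8$. Completing the sum to exactly $\bar b$ terms with independent draws produces a centered binomial variable of variance $v$. By Jensen's inequality, $\mathbb EX^4\le3v^2+v$. For $v>0$, Hölder's inequality gives
$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\psi(v)}{46}.
$$
Except at a largest coordinate of $z_\ell$, we have $v\ge bz_{\ell,i}/2$. This address therefore contributes at least $\nu(bz_\ell)/92\ge\nu(b\bar\mu)/184$ to (12). Summing over half of the addresses gives $e'\ge\Sigma/1472$.

In both cases, (10) yields $\mathbb E\,\mathrm{MCerr}\ge\Sigma/3000$. Now apply (9). $\square$

### C.2 Proof of Lemma 7

Let $r=r_{2^{h-1}}(A)$, which we may assume is positive, and put $\epsilon=r/(4h^{3/2})$. Greedily choose points of $A$, each at distance at least $\epsilon$ from the zonotope of its predecessors. If $h$ points are found, list them in reverse order. Separating each from that zonotope gives the claim with right side $\epsilon$, which is stronger than required.

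Otherwise the process stops at a zonotope $Z\subseteq hA$ with fewer than $h$ generators and $A\subseteq Z+\epsilon B$. Apply Lemma 1 with $D=h$. The grid covers $A$ at radius $3h^{3/2}\epsilon<r$, so $\prod_i(2K_i+1)>2^{h-1}$.

List the vectors $2^ls_i$ with $1\le2^l\le2K_i$ in order of decreasing $l$. Their number is $\sum_i\lceil\log_2(2K_i+1)\rceil\ge h$. Assign the functional $\theta_i$ to $2^ls_i$. Its value on that vector is $2^l\epsilon$, and its absolute values on the later vectors sum to $(2^l-1)\epsilon$.

Every listed vector lies in $2\sqrt h\,Z\subseteq2h^{3/2}A$. Keep the first $h$ and divide them by $2h^{3/2}$. The resulting gap is at least $\epsilon/(2h^{3/2})=r/(8h^3)$. $\square$

### C.3 Proof of Lemma 8

Apply Lemma 7 to $\mathcal Z$. Write $z_i=Mw^i$, where $w^i\in[-1,1]^m$ has sum zero. Let $\Theta$ be the matrix with rows $\theta_1,\ldots,\theta_h$. For $h=0$, these lists are empty.

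In both trees below, the threshold at a node is the value of its functional on the terms already determined by the prefix. For the first tree, take
$$\beta^\ell=2^{-h}\Bigl(\mathbf 1+\frac1k\sum_{i\le h}\ell_iw^i\Bigr),$$
with functional $\theta_i$ at level $i$. Lemma 7 gives margin $\rho_h/(8k^4)$. For the second tree, we may assume $\omega_N>0$.

**Step 1. Find many parts of large width.** Choose $N$ parts with $\sum_a\omega(\alpha^a)\ge\omega_N/2$. Split part $a$ into $\lfloor6N\omega(\alpha^a)/\omega_N\rfloor$ equal pieces, dropping it if this number is zero. This gives at least $2N$ pieces, each of width at least $\omega_N/(6N)$. Keep $2N$ of them, and again call them $\alpha^a$.

**Step 2. Hide the parts from the address tests.** Choose a basis of maximal volume for $\operatorname{span}\Theta\mathcal Z$ among the points of $\Theta\mathcal Z$. It has at most $h$ elements $\Theta M\phi^l$, where each $\phi^l\in[-1,1]^m$ has sum zero. By Cramer's rule, every point of $\Theta\mathcal Z$ has coordinates in $[-1,1]$ in this basis.

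Let $\bar\alpha^a$ be the average entry of $\alpha^a$, and write
$$\Theta M(\alpha^a-\bar\alpha^a\mathbf 1)=\sum_lc_{a,l}\,\Theta M\phi^l.$$
Every subset sum of the vectors $M(\alpha^a-\bar\alpha^a\mathbf 1)$ lies in $\mathcal Z$. Hence $\sum_a|c_{a,l}|\le2$ for each $l$. Define
$$
\tilde\alpha^a=\alpha^a-\bar\alpha^a\mathbf 1-\sum_lc_{a,l}\phi^l,\qquad\kappa_a=\bar\alpha^a+\sum_l|c_{a,l}| .
$$
Then $\tilde\alpha^a$ has sum zero, $\Theta M\tilde\alpha^a=0$, and $|\tilde\alpha^a-\alpha^a|\le\kappa_a\mathbf 1$. Also $\sum_a\kappa_a\le1+2h\le2k$.

Keep the $N$ pieces with the smallest $\kappa_a$, and index them by $a\in\{\pm1\}^h$. Each satisfies $\kappa_a\le2k/N$.

**Step 3. Choose directions inside each part.** Let $h'=k-1-h$. For each $a$, choose $w^{a,1},\ldots,w^{a,h'}$ successively, with
$$|w^{a,i}|\le\alpha^a,\qquad\|Mw^{a,i}\|\ge\omega_N/(6N).$$
Put $\theta_{a,i}=\operatorname{sign}(Mw^{a,i})$. We also require
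$$
\sum_tw_t^{a,i}=0,\qquad\Theta Mw^{a,i}=0,\qquad\langle\theta_{a,l},Mw^{a,i}\rangle=0\quad(l<i).
$$
These are at most $h+i\le k$ linear constraints, so the definition of $\omega(\alpha^a)$ permits the choice.

**Step 4. Assemble the tree.** For $a\in\{\pm1\}^h$ and $c\in\{\pm1\}^{h'}$, set
$$
\beta^{a,c}=\frac{2^{-(k-1)}}{8k}\Bigl[3k\mathbf 1+\sum_{i\le h}a_iw^i+N\tilde\alpha^a+\frac Nk\sum_{i\le h'}c_iw^{a,i}\Bigr].
$$
The bracket is at least $(3k-h-2k)\mathbf 1+N(1-h'/k)\alpha^a\ge0$, and its coordinates sum to $3km$. Moreover,
$$\sum_{a,c}\beta^{a,c}=\frac1{8k}\Bigl(3k\mathbf 1+\sum_a\tilde\alpha^a\Bigr)\le\frac{5k+1}{8k}\mathbf 1\le\mathbf 1.$$

At level $i\le h$, use $\theta_i$. The last two terms of the bracket vanish under $\Theta M$, so the margin is at least $\rho_h/(64k^4)$. At level $h+i$ below $a$, use $\theta_{a,i}$. It vanishes on all later directions, so the margin is at least
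$$\frac1{8k}\cdot\frac Nk\cdot\frac{\omega_N}{6N}=\frac{\omega_N}{48k^2}.\qquad\square$$

### C.4 Proof of Theorem 2

Let $h$ be the least nonnegative integer with $r_{2^h}\le2(\nu_{2^h}+\omega_{2^h})$, and put $N=2^h$. Lemma 9 gives $\nu_{2^{k-1}}=S$ and $r_{2^{k-1}}\le2S$. Hence $h\le k-1$ and $N<2m$.

By the choice of $h$, we have $\mathsf R(M)\le3(\nu_N+\omega_N)$. By its minimality, $\mathsf R(M)\le\frac32\rho_h$.

Apply Lemma 6 to both trees of Lemma 8. For the second, use $\nu_{2^{k-1}}=S\ge\omega_N/2$. We obtain
$$
1+\mathrm{OPT}(M)\gtrsim\min\Bigl\{\frac{\rho_h}{k^5},\ \max\Bigl\{\nu_N,\frac{\omega_N}{k^3}\Bigr\}\Bigr\}\gtrsim\frac{\mathsf R(M)}{k^5}.
$$
The adversary of Lemma 6 uses a uniformly random order and a law that does not depend on the forecaster. This proves the last assertion. $\square$

## D Proofs of the consequences

Suppose that $\mu_t=v_t+\zeta_t$ for $t\le m$, and define
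$$
\Xi_N=\max_{\theta_1,\ldots,\theta_N\in\{\pm1\}^n}\ \sum_t\max_a|\langle\theta_a,\zeta_t\rangle|\le\sum_t\|\zeta_t\| .
$$
If the $v_t$ have affine dimension $s\le k-1$, then $\{w:\sum_tw_tv_t=0\}$ has codimension at most $k$. This gives the first bound below. If also $v_t\in\Delta$, the volumetric covering bound in dimension $s$ gives the second:
$$
\omega_N\le\Xi_N,\qquad r_N\le3mN^{-1/s}+\Xi_1.\tag{13}
$$
The term $3mN^{-1/s}$ is absent when $s=0$.

*Proof of Corollary 2.* Let $F(m)=n^{1/(s+2)}m^{(s+1)/(s+2)}$. If $m<n$ or $s\ge k$, then $\mathsf R\le5m\le10F(m)$. Otherwise take $N=\lceil(m/n)^{s/(s+2)}\rceil$. By (13) and $\nu_N\le\sqrt{nNm}$, we have $\mathsf R\lesssim F(m)+\Xi_N$. Part (i) follows from Theorem 1 and the concavity of $F$.

For part (ii), fix $\theta_1,\ldots,\theta_N$. The summands defining $\Xi_N$ are independent, lie in $[0,2]$, and have means $O(\varrho\sqrt{\log(2N)})$. Hoeffding's inequality and a union bound over the $2^{nN}$ choices give
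$$\Xi_N\lesssim\varrho T\sqrt{\log(2N)}+\sqrt{T(nN+\log(1/\delta))}$$
with probability at least $1-\delta$. The last term is $\widetilde O(F(T))$. $\square$

*Proof of Corollary 3.* Let $m=T$, $\bar r_N=r_N(K-K)$ and $\bar\nu_N=\max_{\mu\in K}N\nu(T\mu/N)$.

For the upper bound, fix $N<2T$. Every multiset in $K$ has $r_N\le T\bar r_N$ and $\nu_N\le\bar\nu_N$. Greedily choose points of $K-K$, each more than $2k\bar r_N$ from the span of its predecessors. If $k$ points were found, their subset sums divided by $k$ would be $2^k>N$ points of $K-K$ more than $2\bar r_N$ apart. This is impossible.

So $K$ lies within $2k\bar r_N$ of an affine subspace of dimension at most $k-1$, and (13) gives $\omega_N\le2kT\bar r_N$. Now apply Theorem 1 with $\delta=1/T$.

For the lower bound, we may assume $T\ge4k$. The adversary can simulate a categorical outcome with any mean in $K$ by privately drawing a mean from $\mathcal K$. Hence $V_T\ge\mathrm{OPT}(M)$ for every multiset $M$ of $T$ points of $K$.

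Let $h$ be least with $T\bar r_{2^h}\le4\bar\nu_{2^h}$. Since $\|\mu-\mu'\|\le4S((\mu+\mu')/2)$ on $\Delta$, we have $h\le k-1$. The minimum in the statement is at most $5\bar\nu_{2^h}$. If $h\ge1$, it is also at most $2T\bar r_{2^{h-1}}$.

If $h\ge1$, apply Lemma 7 to $K-K$ and write $z_i=\mu_i^+-\mu_i^-$ with $\mu_i^\pm\in K$. Let $M$ contain $\lfloor T/(4k)\rfloor$ copies of each $\mu_i^\pm$. Fill the remaining places, of which there are at least $T/2$, with a point attaining $\bar\nu_{2^h}$.

For $N\ge2^h$, this multiset has $\nu_N\ge\bar\nu_{2^h}/2$. For $N<2^h$, the $2^h$ separated points $\lfloor T/(4k)\rfloor\sum_i\pm z_i$ of $\mathcal Z$ show that $r_N\gtrsim T\bar r_{2^{h-1}}/k^4$. Theorem 2 completes the proof. $\square$

*Proof of Proposition 1.* Let $J$ be a large power of $8$, and let $\chi_1,\ldots,\chi_J\in\{\pm1\}^J$ be the rows of a Hadamard matrix. Take $n=2J+2$ and $m=J^3$. Let $M$ contain $J^2$ copies of each vector
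$$
\Bigl(\frac j{2J},\ \frac12-\frac j{2J},\ \frac{\mathbf 1+\chi_j}{4J},\ \frac{\mathbf 1-\chi_j}{4J}\Bigr),\qquad j\in[J].
$$

Apply (13) with $s=1$ and perturbations $(0,0,\chi_j,-\chi_j)/(4J)$. The Cauchy–Schwarz and Parseval inequalities give $\Xi_N\le J^{5/2}\sqrt N$. Also $\nu_N\le2J^2\sqrt N$. Taking $N=\lceil\sqrt J\rceil$ gives $r_N+\nu_N\lesssim J^{5/2}=m^{5/6}$. Taking $N=J^{1/3}$ gives $\mathsf R(M)\lesssim J^{8/3}=m^{8/9}$.

For the reverse bound, the first coordinate shows that $r_N\gtrsim J^3/N$. This suffices when $N\le J^{1/3}$.

When $N\ge J^{1/3}$, divide the indices $j$ into $J^{1/3}$ parts of size $q=J^{2/3}$. Fix a part and a subspace $F$ of codimension at most $k$. Consider weights supported on this part, with the same value $c_j$ on all copies of vector $j$. Those lying in $F$ form a subspace of $\mathbb R^q$ of codimension at most $k$.

Let $c$ be the orthogonal projection of a uniform sign vector onto this subspace. The expected Euclidean distance between the two vectors is at most $\sqrt k$. The Khintchine and Parseval inequalities then give
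$$
\mathbb E\,\frac1J\Bigl\|\sum_jc_j\chi_j\Bigr\|\ge\sqrt{q/3}-\sqrt k,\qquad\mathbb E\|c\|_\infty\le1+\sqrt k .
$$
After rescaling a suitable realization of $c$ into $[-1,1]^q$, we see that the part has width at least a constant multiple of $J^2\sqrt{q/k}$. Summing over the parts gives $\omega_N\gtrsim J^{8/3}/\sqrt k$. Thus $\mathsf R(M)=\widetilde\Theta(m^{8/9})$, and Corollary 1 applies. $\square$
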